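\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1:} {\it #2}\par\smallskip\noindent}

\begin{document}

\title{Every singularity survives weight decay and generic data}
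\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bottman, Cooper and Lerario conjectured that weight decay makes the loss of a nonlinear neural network a Morse function when there are enough data.
We show that for ReLU, and for smoothings of it on a bounded interval, the regularized loss instead obeys Murphy's law.
Every germ of a real algebraic set defined over the integers occurs, up to a smooth factor, as the locus of minimizers near a local minimum of a fully connected network with four hidden layers.
It occurs for an open set of data sets and decay rates, so no small perturbation removes it.
The regularized loss is therefore not generically Morse or Morse--Bott, and its minima can be flat to arbitrarily high order.
The proof rests on a second theorem: suitable data cancel the effect of weight decay on a subnetwork exactly, and continue to do so when they are perturbed.
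\end{abstract}

\maketitle

\section{Introduction}

Weight decay replaces the loss $L(\alpha)$ of a neural network by
\begin{align}
L_\eps(\alpha)\coloneqq L(\alpha)+\eps|\alpha|^2 .
\end{align}
The new function is proper, and it has lost the scaling symmetries of $L$.
One may hope that, apart from accidents in the choice of the data or of $\eps$, it has also lost the degenerate critical points of $L$.

Bottman--Cooper--Lerario \cite{BCL} made this hope precise by asking, for several regularizers, whether the regularized loss is Morse, Morse--Bott, or neither.
For smooth activations they showed that it is Morse if each parameter has its own generic decay rate.
A single rate fails for linear networks, whose hidden layers can be rotated.
They conjectured that a single rate succeeds for nonlinear activations and enough data points \cite[\S2]{BCL}.
Their setting includes smoothings of ReLU \cite[\S3]{BCL}.

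In this paper we show that for ReLU, and for smoothings of it on a bounded interval, the answer is ``neither'' in a very strong sense.
Weight decay and generic data together exclude no algebraic singularity at all.

\subsection{Morse and Morse--Bott functions}

A smooth function is \emph{Morse} if its Hessian is invertible at every critical point.
It is \emph{Morse--Bott} if its critical locus is locally a submanifold whose tangent spaces are the kernels of the Hessian.
Near a local minimum, the Morse--Bott property is equivalent to quadratic growth and to the Polyak--\L ojasiewicz inequality \cite{RB}.
These are the usual hypotheses for exponential convergence of gradient methods.

The Morse property can fail for a harmless reason.
If several neurons act linearly on all the data, they can be rotated, which produces a smooth orbit of critical points.
The substantial question is whether anything worse happens for generic data.
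Singularity theory suggests that it should not.
A crossing of two valleys, or a minimum of the form $t^4$, is destroyed by a typical perturbation, and a large data set offers many ways to perturb.
We show that these perturbations can all fail at once.

\subsection{Prior work}

Without regularization, Cooper showed that losses are typically not Morse and need not be Morse--Bott \cite{C1,C2}.
Separate decay rates were introduced for linear networks by Mehta--Chen--Tang--Hauenstein \cite{MCTH}.
The extension in \cite{BCL} uses a theorem of Lerario \cite{Le}.

Several results point toward tame geometry under ordinary weight decay.
Milne \cite{Mi} proved that local minima of regularized ReLU networks are isolated in an explicit open region of parameter space.
Chen--Jiang--Wang \cite{CJW} proved an error bound for regularized deep linear networks under mild conditions.
For wide scalar-output ReLU networks with one hidden layer, the optimal set is described by a polytope \cite{MP,KMP}, and Kim--Mishkin--Pilanci \cite{KMP} give particular data sets with a continuum of optimal functions.

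In the other direction, Abrahamsen--Kleist--Miltzow \cite{AKM} and Bertschinger et al.\ \cite{BHJMW} encode systems of polynomial equations in training problems.
These are the closest results to ours.
They concern the unregularized loss, and the equations are stored in the exact values of specially placed data points.
Thus they do not address generic data.
We store the equations in the pattern of active neurons, which does not change when the data move.

The name ``Murphy's law'' is Vakil's \cite{V}.
As in Mn\"ev's universality theorem \cite{Mn,LV}, we do arithmetic by von Staudt's constructions.
We also borrow four other ideas: the rotational symmetry of linear networks \cite{Z,BCL}; the completion of a contraction to an isometry \cite{H}; the construction of local minima at which a nonlinear network acts linearly \cite{YSJ}; and the fact that residuals can hold a neuron at a kink \cite{LB} or at a constant value \cite{DLS}.

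\section{Results}

We call $\sigma\colon\bR\to\bR$ a \emph{rectifier} in either of the following cases.
\begin{itemize}
\item $\sigma(x)=\max(x,0)$ is ReLU. We then put $\kappa\coloneqq1$.
\item $\sigma$ is smooth, agrees with ReLU outside a bounded interval, and has $\sigma''(0)\ne0$. We then put $\kappa\coloneqq2$.
\end{itemize}
An example of the second kind is the convolution of ReLU with an even bump function of integral one that is positive at $0$.

It is useful to allow weighted data.
For a finite, compactly supported measure $\mu$ on input--label pairs, put
\begin{align}
L_{\mu,\eps}(\alpha)\coloneqq\int|f_\alpha(x)-y|^2\,d\mu(x,y)+\eps|\alpha|^2,
\end{align}
where $f_\alpha$ is the function computed by the network.
A data set $D=((x_i,y_i))_{i\le n}$, in which repetitions are allowed, is identified with the sum of its point masses.
We say that $\mu$ is \emph{$\delta$-close to $D$} if $\mu=\sum_i\mu_i$, where $\mu_i$ is supported within distance $\delta$ of $(x_i,y_i)$ and has mass within $\delta$ of $1$.
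This includes all small perturbations of the inputs and labels of $D$.

We write $A\asymp B$ if $B/C\le A\le CB$ for some constant $C>0$.

\begin{theorem}\label{thm:main}
Let $\sigma$ be a rectifier and let $\ell\ge4$.
Let $p=(p_1,p_2,\dots)$ be a finite tuple of integer polynomials in $t=(t_1,\dots,t_k)$, and let $t^0\in\bR^k$ be a common zero.
There is a fully connected architecture with $\ell$ hidden layers such that, for every $\eps_0>0$, there are a data set $D$ and a number $\delta>0$ with the following property.

Whenever $\mu$ is $\delta$-close to $D$ and $|\eps-\eps_0|<\delta$, the function $L_{\mu,\eps}$ has a local minimum $\alpha_*$.
Near $\alpha_*$ there are smooth coordinates $(t,u,v,z)$, equal to $(t^0,0,0,0)$ at $\alpha_*$, in which
\begin{align}\label{eq:main}
L_{\mu,\eps}-L_{\mu,\eps}(\alpha_*)\;\asymp\;|p(t)|^\kappa+|u|^\kappa+|v|^2 .
\end{align}
\end{theorem}

Here $u,v,z$ are vectors.
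Let $\cZ$ be the locus of minimizers near $\alpha_*$.
By \eqref{eq:main}, it is diffeomorphic to a neighborhood of $(t^0,0)$ in $\{p=0\}\times\bR^{\dim z}$.
The formula also prescribes how fast the loss grows away from $\cZ$.
The choices $p=t_1t_2$ and $p=t^N$ give the next two statements.

\begin{corollary}\label{cor:generic}
Fix a rectifier and $\ell\ge4$.
There is an architecture with $\ell$ hidden layers for which the following hold.
\begin{enumerate}
\item For every $\eps>0$ and for arbitrarily large $n$, there is a nonempty open set of $n$-point data sets for which $L_\eps$ has a local minimum where $\cZ$ is not a manifold.
\item There are a decay rate and a probability distribution with smooth density for which the regularized population risk has such a minimum.
So does the regularized mean squared error of $n$ independent samples, with probability tending to $1$ as $n\to\infty$.
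\end{enumerate}
In particular these functions are neither Morse nor Morse--Bott.
\end{corollary}

\begin{corollary}\label{cor:flat}
Fix a rectifier and $\eps>0$, and let $N=2^j$ with $j\ge1$.
There are an architecture with four hidden layers and all widths $O(j^2)$, and a nonempty open set of data sets, for which $L_\eps$ has a local minimum $\alpha_*$ with the following properties.
\begin{enumerate}
\item A local bound $L_\eps(\alpha)-L_\eps(\alpha_*)\ge\dist(\alpha,\cZ)^\gamma/C$ holds only if $\gamma\ge\kappa N$.
\item If $\sigma$ is smooth, then from a nonempty open set of initial points, gradient flow $\alpha(\tau)$ converges to a point of $\cZ$ with $\dist(\alpha(\tau),\cZ)\asymp\tau^{-1/(2N-2)}$ as $\tau\to\infty$.
\end{enumerate}
\end{corollary}

The proof of Theorem \ref{thm:main} has three parts.

In \S\ref{s:cancel} we cancel weight decay.
On one group of data points the network acts linearly, so its layers can be rotated at no cost.
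On a second group only a few neurons are active.
The rotations move the weights of these few neurons freely, so they form an unregularized subnetwork.
For ReLU, any scalar-output network can play this role (Theorem \ref{thm:cancel}).

In \S\ref{s:encode} we express the equations $p(t)=0$ as conditions saying that certain preactivations of the subnetwork are constant near certain inputs.
These conditions do not change when the inputs move.

In \S\ref{s:traps} we choose labels whose residuals enforce the conditions exactly.
This requires only strict inequalities on the residuals, so it too survives perturbation.

\section{Basics}

\subsection{Networks}

A fully connected network with $\ell$ hidden layers has parameters $\alpha=(M_i,\bb_i)_{1\le i\le\ell+1}$.
It computes the composition $f_\alpha$ of the maps $x\mapsto M_ix+\bb_i$, with $\sigma$ applied entrywise after each of the first $\ell$.
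As in \cite{BCL}, $|\alpha|^2$ is the sum of the squares of all weights and biases.

Fix $c\ge0$ such that $\sigma(x)=\max(x,0)$ for $|x|\ge c$, taking $c=0$ for ReLU.
A neuron is \emph{on} at an input if its preactivation is greater than $c$, and \emph{off} if its preactivation is less than $-c$.
Both conditions are open in the input and the parameters jointly.
Inequalities between vectors are entrywise, and $e_1,e_2,\dots$ are standard basis vectors.

\subsection{Rotations}

Let $\Psi(\alpha)$ be the affine map computed when $\sigma$ is replaced by the identity.
If the hidden widths are $K_i$, the group $G\coloneqq\prod_{i=1}^\ell O(K_i)$ acts by
\[
M_i\mapsto g_iM_ig_{i-1}^T,\qquad \bb_i\mapsto g_i\bb_i,\qquad\text{where } g_0=g_{\ell+1}=I .
\]
This action preserves $\Psi(\alpha)$, $|\alpha|^2$ and $\bb_{\ell+1}$.

\subsection{Ideals}

Ideals are taken in the ring of germs of real analytic functions at a point.
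If two finite tuples $A$ and $B$ generate the same ideal, then $|A|\asymp|B|$ near the point, since each is the product of an analytic matrix and the other.

\section{Cancelling weight decay}\label{s:cancel}

Let $\cN$ be a fully connected network with $a$ inputs, one output, and $\ell-2\ge1$ hidden layers.
Write $\beta$ for its parameters and $g_\beta$ for its function.
Let $r$ be one more than the number of its nodes, counting the inputs and the output.
Let $E_0\colon\bR^r\to\bR^a$ be the projection onto the first $a$ coordinates.

\begin{theorem}\label{thm:cancel}
Fix parameters $\beta_0$ and a compact set $\Omega\subset\bR^a$.
Assume one of the following.
\begin{itemize}
\item[(a)] $\sigma$ is ReLU.
\item[(b)] $\sigma$ is a smooth rectifier, $\Omega\subset(c,\infty)^a$, the biases of $\beta_0$ vanish, and each weight matrix $V$ of $\beta_0$ satisfies $Ve_1=e_1$.
In this case replace $\Omega$ by $\Omega+\lambda e_1$, for any sufficiently large $\lambda$.
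\end{itemize}
After a change of the output bias of $\beta_0$, we have $g_{\beta_0}>0$ on $\Omega$, and there exist
\begin{itemize}
\item a network with $r$ inputs, $r$ outputs, and $\ell$ hidden layers of width at most $2r$;
\item a linear isomorphism $\iota$ and a similarity $\jmath$ of $\bR^r$;
\item smooth coordinates $(\beta,E,h,s,z)$ near a parameter $\alpha_0$ of this network, with $E\in\bR^{a\times r}$ and $h\in\bR^{r-1}$, equal to $(\beta_0,E_0,0,0,0)$ at $\alpha_0$;
\end{itemize}
such that the following hold near $\alpha_0$.
\begin{enumerate}
\item There is a smooth map $\bb(s)$ with $\bb(0)=0$ such that, for $x$ near $\Omega\times\{0\}$,
\begin{align}\label{eq:sub}
\jmath^{-1}\bigl(f_\alpha(\iota x)\bigr)=\bb(s)+g_\beta(Ex)\,(1,h).
\end{align}
\item For each $\eps_0>0$ there is a data set $D'$ such that, for all $\mu$ close to $D'$ and all $\eps$,
\[
L_{\mu,\eps}(\alpha)=N_{\mu,\eps}(s).
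\]
Here $N_{\mu,\eps}$ is a polynomial of bounded degree whose coefficients depend continuously on $\eps$ and the moments of $\mu$, and $N_{D',\eps_0}$ has a nondegenerate local minimum at $0$.
\end{enumerate}
\end{theorem}

Thus the loss on $D'$ and the entire penalty add up to a function that does not depend on $\beta$.
Suppose we add data points $(\iota(x_i,0),\jmath(y_i,0))$ with $x_i\in\Omega$.
On $\{E=E_0,\ h=0,\ s=0\}$, the regularized loss of the large network is then a constant plus a positive multiple of the unregularized loss $\sum_i(g_\beta(x_i)-y_i)^2$.

\subsection{An orbit of minima of a linear network}

Consider networks with $r$ inputs, $r$ outputs and hidden widths $K_i\ge r$.
Put $e\coloneqq e_r$.
Given $T>0$ and a small $\tau\ge0$, define numbers $T_i,\tau_i$ by descending recursion:
\[
T_{\ell+1}=T,\qquad\tau_{\ell+1}=\tau,\qquad\tau_i=T_{i+1}\tau_{i+1},\qquad T_i=(T_{i+1}^2-\tau_i^2)^{1/2}.
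\]
Let $S_i\coloneqq\diag(T,\dots,T,T_i)\in\bR^{r\times r}$.
Let $\cO$ be the set of parameters
\begin{align}\label{eq:orbit}
M_i=U_iS_iU_{i-1}^T,\qquad\bb_i=-\tau_iU_ie,
\end{align}
where $U_0=U_{\ell+1}=I$ and each of the other $U_i\in\bR^{K_i\times r}$ has orthonormal columns.
This is a single $G$-orbit.
The $U_i$ can be recovered successively from the $M_i$, so $\cO$ is a product of Stiefel manifolds, and its dimension does not depend on $\tau$.

\begin{lemma}\label{lem:linear}
Fix $T$, and let $\tau$ be sufficiently small.
Let $\alpha_0\in\cO$, and suppose that at some input all hidden neurons of $\alpha_0$ are on.
Then for each $\eps_0>0$ there is a data set $D'$, at whose inputs all hidden neurons are on, such that $\alpha_0$ is a critical point of $L_{D',\eps_0}$ and the Hessian there is positive semidefinite with kernel $T_{\alpha_0}\cO$.
\end{lemma}

\begin{proof}
Define a linear functional on affine maps by
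\[
\Lambda(x\mapsto Ax+\bb)\coloneqq T^{1-\ell}\sum_{j<r}A_{jj}+\frac{T_1^2}{T_1\cdots T_{\ell+1}}A_{rr}-\tau\langle e,\bb\rangle,
\]
and put $Q(\alpha)\coloneqq|\alpha|^2-2\Lambda(\Psi(\alpha))$.
Since $Q$ and $\Psi$ are $G$-invariant, in the first two steps we may take the $U_i$ to be the standard inclusions.

\step{1}{$Q$ is critical along $\cO$.}
The gradient of $\Lambda\circ\Psi$ with respect to $\bb_i$ is $-\tau T_{\ell+1}\cdots T_{i+1}e=\bb_i$.
At input $0$, layer $i$ of the linear network has value $-\omega_ie$, where $\omega_0=0$ and $\omega_i=T_i\omega_{i-1}+\tau_i$.
Hence the gradient with respect to $M_i$ is supported on the first $r$ diagonal entries, which are
\[
T,\ \dots,\ T,\ (T_1^2+T_i\tau_i\omega_{i-1})/T_i .
\]
The identity $T_1^2+T_i\tau_i\omega_{i-1}=T_i^2$ holds for $i=1$, and both sides increase by $\tau_i^2$ from $i$ to $i+1$.
So this gradient is $M_i$, as required.

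\step{2}{On $\ker D\Psi$, the Hessian of $Q$ is positive semidefinite with kernel $T\cO$.}
First let $\tau=0$.
Write a variation of $M_i$ in blocks $\left(\begin{smallmatrix}A_i&B_i\\C_i&D_i\end{smallmatrix}\right)$, with $A_i$ of size $r\times r$.
The blocks $B_1,D_1,C_{\ell+1},D_{\ell+1}$ are absent.
With Frobenius norms, the quadratic part of $Q$ is
\[
\sum_i\bigl(|A_i|^2+|B_i|^2+|C_i|^2+|D_i|^2+|\dot\bb_i|^2\bigr)-2\sum_{i<j}\tr(A_jA_i)-2\sum_i\tr(B_{i+1}C_i).
\]
On $\ker D\Psi$ we have $\sum_iA_i=0$, so $-2\sum_{i<j}\tr(A_jA_i)=\sum_i\tr(A_i^2)$.
The form becomes
\[
\sum_i\Bigl(\tfrac12|A_i+A_i^T|^2+|B_{i+1}-C_i^T|^2+|D_i|^2+|\dot\bb_i|^2\Bigr).
\]
It vanishes exactly when the $A_i$ are skew with sum zero, $B_{i+1}=C_i^T$, and the remaining terms are zero.
These are the variations of \eqref{eq:orbit} given by $\dot U_i=T^{-1}\binom{A_1+\dots+A_i}{C_i}$, that is, the vectors tangent to $\cO$.

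At $\tau=0$ the map $D\Psi$ is onto, as one sees by varying the last layer.
So $\ker D\Psi$ varies continuously with $\tau$, as does its subspace $T\cO$.
By Step 1, $T\cO$ always lies in the kernel of the Hessian.
Positive definiteness on a complement of $T\cO$ in $\ker D\Psi$ persists for small $\tau$.

\step{3}{We choose the data.}
Take affinely independent inputs $x_0,\dots,x_r$ at which all hidden neurons are on.
There are vectors $\lambda_j$ with $\Lambda(F)=\sum_j\langle\lambda_j,F(x_j)\rangle$ for all affine $F$.
Let $D'$ consist of $J$ copies of each point $(x_j,\Psi(\alpha_0)(x_j)+\eps_0\lambda_j/J)$.
Near $\alpha_0$,
\[
L_{D',\eps_0}(\alpha)=J\sum_j|\Psi(\alpha)(x_j)-\Psi(\alpha_0)(x_j)|^2+\eps_0Q(\alpha)+\text{constant}.
\]
Both terms are critical along $\cO$.
The Hessian of the sum over $j$ is positive semidefinite with kernel $\ker D\Psi$.
By Step 2 and compactness of the unit sphere, the total Hessian is positive definite on a complement of $T_{\alpha_0}\cO$ once $J$ is large.
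\end{proof}

\subsection{Placing a network inside the orbit}

\begin{proof}[Proof of Theorem \ref{thm:cancel}]
Let $n_1=a,n_2,\dots,n_\ell=1$ be the sizes of the layers of $\cN$, so that $r=1+\sum_in_i$.
Write $V_i\in\bR^{n_i\times n_{i-1}}$ and $\bc_i\in\bR^{n_i}$, for $2\le i\le\ell$, for the weights and biases of $\beta_0$.
The large network has hidden widths $K_i\coloneqq n_i+r$.
We call the first $n_i$ neurons of hidden layer $i$ \emph{inner}, and the others \emph{outer}.

In case (a), first increase the output bias until it is nonzero and $g_{\beta_0}>0$ on $\Omega$.
Then choose $\bc_1$ with $x+\bc_1>0$ on $\Omega$, and replace $\bc_2$ by $\bc_2-V_2\bc_1$.
In case (b), put $\bc_\ell=1$ and $\bc_i=0$ for $i<\ell$.

\step{1}{We prescribe the inner weights and biases.}
Write $\bR^r=\bR^{n_1}\oplus\dots\oplus\bR^{n_\ell}\oplus\bR e$, with projections $I_i$ onto the summands $\bR^{n_i}$.
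For $\eta\ge0$ put
\[
\Theta_i\coloneqq T^{-1/2}(I_i+V_i^\eta I_{i-1})-\frac{\eta}{\tau_i}\bc_ie^T,
\qquad
V_i^\eta\coloneqq V_i-\frac{\eta^2T_i}{\tau_i\tau_{i-1}}\bc_i\bc_{i-1}^T,
\]
where the term $V_1^\eta I_0$ is omitted.
Choose $T$ so large that each $\Theta_i$ has operator norm less than $1$ at $\eta=0$.
Then fix $\tau>0$ as in Lemma \ref{lem:linear}.
For small $\eta$, define $\alpha_0\in\cO$ by
\begin{align}\label{eq:U}
U_i\coloneqq\binom{\Theta_i}{O_iR_i},\qquad R_i\coloneqq(I-\Theta_i^T\Theta_i)^{1/2},
\end{align}
with $O_i\in O(r)$ to be chosen.

The weights between consecutive inner layers are $\Theta_iS_i\Theta_{i-1}^T=V_i$.
The inner biases are $-\tau_i\Theta_ie=\eta\bc_i$.
The weights from the inputs to the first inner layer form the matrix $\bar E_0\coloneqq\Theta_1S_1$, of rank $a$.
The weights from the last inner neuron to the outputs form the vector $\bd_0\coloneqq S_{\ell+1}\Theta_\ell^T\ne0$.
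By block triangularity, the rows of all the $\Theta_i$, together with $e$, form a basis of $\bR^r$.
At $\eta=0$ these rows form a basis of $e^\perp$.

\step{2}{We choose $O_i$, $\eta>0$ and $\iota$ so that all hidden neurons are on at some input, while on $\iota(\Omega\times\{0\})$ all outer neurons are off and the inner neurons of layers $1$ and $\ell$ are on.}
The linear part of the value of layer $i$ of the linear network is $U_iS_i\cdots S_1$.
For the first requirement it is therefore enough to find $x$ with
\begin{align}\label{eq:on}
U_iS_i\cdots S_1x>0\qquad(1\le i\le\ell)
\end{align}
at $\eta=0$.
This persists for small $\eta$, and a large multiple of $x$ turns every hidden neuron on.

\emph{Case (a).}
Choose $O_i$ with $O_ie=r^{-1/2}(1,\dots,1)$.
At $\eta=0$ we have $\Theta_ie=0$ and $R_ie=e$, and there is $x^+\perp e$ with $\Theta_ix^+>0$ for all $i$.
Then \eqref{eq:on} holds for $e$ plus a small positive multiple of $x^+$.

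Choose an isomorphism $\iota=O(\eta)$ with $\bar E_0\iota=\eta E_0$.
As $\eta\to0$, the outer biases of layer $i$ tend to $-\tau_ir^{-1/2}<0$.
By induction on the layer, for small $\eta$ and inputs in $\iota(\Omega\times\{0\})$, all activations are $O(\eta)$ and all outer neurons are off.
At the input $\iota(x,0)$, the first inner layer has preactivation $\eta(x+\bc_1)>0$.
By homogeneity, the last has preactivation $\eta g_{\beta_0}(x)>0$.

\emph{Case (b).}
We work first at $\eta=0$.
Choose $x^+\perp e$ such that all the vectors $\Theta_ix^+$ are positive and their first entries $\zeta_i$ satisfy $\zeta_i>T\zeta_{i-1}$ for $i\ge2$.
Put $\zeta_0\coloneqq0$.
There are vectors $x_i^-\perp e$ with
\[
\Theta_ix_i^-=e_1/T,\qquad\langle x^+,x_i^-\rangle=\zeta_{i-1}\qquad(1\le i\le\ell).
\]
For $i\ge2$ we take $x_i^-\coloneqq\Theta_{i-1}^Te_1$ and use $V_ie_1=e_1$.
For $i=1$ a solution exists because $x^+$ is not in the row space of $\Theta_1$: the matrix $\Theta_3$ annihilates that space, but not $x^+$.
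It follows that
\[
\langle R_ix^+,R_ix_i^-\rangle=\zeta_{i-1}-\zeta_i/T<0 .
\]
The open positive orthant contains pairs of vectors at every angle in $[0,\pi/2)$.
So we can choose $O_i$ with $O_iR_ix^+>0$ and $O_iR_ix_i^-<0$.
In particular \eqref{eq:on} holds for $x^+$.

Since $\bar E_0x_1^-=e_1$, there is an isomorphism $\iota$ with $\bar E_0\iota=E_0$ and $\iota e_1=x_1^-$.
Consider the inputs $\iota(x+\lambda e_1,0)$, with $x$ in the original set $\Omega$, as $\lambda\to\infty$.
By induction on $i$, the inner preactivations of layer $i$ are $\lambda e_1+O(1)$, and the outer ones are $\lambda TO_iR_ix_i^-+O(1)$.
So the outer neurons are off and the last inner neuron is on.
The first inner layer has preactivation exactly $x+\lambda e_1$, so it is on too.
Fix a large $\lambda$, and then take $\eta>0$ small enough to preserve these conditions.
The new output bias of $\beta_0$ is $\eta$.

\step{3}{We define $\beta,E,h,s$ and verify (1) and (2).}
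Choose a submanifold $\Gamma\subset G$ through the identity which $g\mapsto g\alpha_0$ maps diffeomorphically onto a neighborhood of $\alpha_0$ in $\cO$.
Let $s$ range over a linear complement of $T_{\alpha_0}\cO$.
Then $(g,s)\mapsto g(\alpha_0+s)$, with $g\in\Gamma$, is a local diffeomorphism.
This defines $s$ as a submersion whose zero fiber is locally $\cO$.
Every $G$-invariant function depends only on $s$.

Take $D'$ from Lemma \ref{lem:linear}.
For $\alpha$ near $\alpha_0$ and $\mu$ close to $D'$, we have $f_\alpha=\Psi(\alpha)$ on the inputs of $\mu$.
So $L_{\mu,\eps}$ agrees with a $G$-invariant polynomial.
Together with Lemma \ref{lem:linear}, this gives (2).

For $\alpha$ near $\alpha_0$, let $\bar E$, $\bar V_i$, $\bar\bb_i$ and $\bd$ be the weights and biases of the inner neurons, as in Step 1.
By Step 2, for $x$ near $\Omega\times\{0\}$,
\[
f_\alpha(\iota x)=\bb_{\ell+1}+\bd\,g_{\bar\beta}(\bar E\iota x+\bar\bb_1),\qquad\bar\beta\coloneqq(\bar V_i,\bar\bb_i)_{2\le i\le\ell}.
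\]
Fix a linear similarity $R$ with $Re_1=\bd_0$, and write $\bd=\vartheta R(1,h)$ with $\vartheta$ a scalar near $1$.
Put $\eta'=\eta$ in case (a) and $\eta'=1$ in case (b).
Obtain $\beta$ from $\bar\beta$ by adding $\bar V_2\bar\bb_1$ to its first bias, multiplying its last weights and bias by $\vartheta$, and dividing all biases by $\eta'$.
Set
\[
E\coloneqq\bar E\iota/\eta',\qquad\jmath(y)\coloneqq-\tau e+\eta'Ry,\qquad\bb(s)\coloneqq\jmath^{-1}(\bb_{\ell+1}).
\]
The last definition makes sense because $\bb_{\ell+1}$ is $G$-invariant.
This gives \eqref{eq:sub}.

\step{4}{The restriction of $(\beta,E,h)$ to $\cO$ is a submersion at $\alpha_0$.}
The map sending a point of $\cO$ to the upper blocks $(\Theta_1,\dots,\Theta_\ell)$ of its $U_i$ is a submersion, since \eqref{eq:U} provides a local section.
We claim that varying the $\Theta_i$ produces any first-order variation of
\begin{align}\label{eq:free}
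(\bar E,\ \bd,\ \bar V_2,\dots,\bar V_\ell,\ \bar\bb_2,\dots,\bar\bb_{\ell-1}).
\end{align}
The variations of $\bar E$ and $\bd$ determine $\dot\Theta_1$ and $\dot\Theta_\ell$.
Now choose $\dot\Theta_2,\dots,\dot\Theta_{\ell-1}$ in turn.
The variations of $\bar V_i$ and $\bar\bb_i$ prescribe $\dot\Theta_i$ on the columns of $S_i\Theta_{i-1}^T$ and on $e$.
For $i=\ell-1$, the variation of $\bar V_\ell$ also prescribes it on the columns of $S_\ell\Theta_\ell^T$.
These vectors are independent by Step 1, because each $S_i$ is multiplication by $T$ modulo $e$.
This proves the claim.

On $\cO$, the bias $\bar\bb_1$ is a function of $\bar E$, and $\bar\bb_\ell=-\tau\langle\bd,e\rangle$.
So the output bias of $\beta$ is $-\tau\vartheta^2\langle R(1,h),e\rangle/\eta'$.
It is nonzero at $\alpha_0$, so its derivative in $\vartheta$ is nonzero.
Therefore the passage from \eqref{eq:free} to $(\beta,E,h)$ is a local diffeomorphism, in which the output bias takes the place of $\vartheta$.

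It follows that $(\beta,E,h,s)$ is a submersion at $\alpha_0$.
We complete it to a coordinate system by functions $z$.
\end{proof}

\section{Encoding polynomial equations}\label{s:encode}

\subsection{Linear relations}

The following is a local form of von Staudt's construction.
We include a proof because we need to control the ideal, and not only its zero set.

\begin{lemma}\label{lem:staudt}
Given $p$ and $t^0$, there are finitely many nonzero vectors $w_j^0\in\bR^3$, index sets $C_q$, and numbers $m^0_{qj}$ for $j\in C_q$, with the following property.
For every $n\ge3$, let $w_j\in\bR^n$ and $m_{qj}\in\bR$ vary near $w_j^0\in\bR^3\subset\bR^n$ and $m^0_{qj}$.
Then there are analytic coordinates $(t,u,z)$, equal to $(t^0,0,0)$ at the base point, in which the entries of the vectors
\[
\sum_{j\in C_q}m_{qj}w_j
\]
generate the ideal $(p(t),u)$.
\end{lemma}

\begin{proof}
To \emph{impose the relation} $w_j\in\langle w_i:i\in A\rangle$, where $j\notin A$, means to add an index $q$ with $C_q=A\cup\{j\}$ and $m^0_{qj}=-1$.
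The other $m^0_{qi}$ are the coefficients expressing $w_j^0$ in terms of the $w_i^0$.
After division by a unit, the relation reads $w_j=\sum_{i\in A}\gamma_iw_i$, with new independent variables $\gamma_i$.

We introduce vectors and relations in stages.
Each vector is named by a polynomial map $\omega_j(t)\in\bR^3$ and has base value $\omega_j(t^0)$.
We maintain the following invariant.
The relations imposed so far generate the ideal of a submanifold $\cY$.
On $\cY$ there are an analytic submersion $t$ and an analytic $n\times3$ matrix $F$ of rank $3$, such that each $w_j$ is a unit times $F\omega_j(t)$.

\step{1}{The frame and the variables.}
Start with three unconstrained vectors named $X=(1,0,0)$, $Y=(0,1,0)$ and $O=(0,0,1)$.
Add $I=(1,1,1)$ with the relation $w_I=\gamma_1w_X+\gamma_2w_Y+\gamma_3w_O$.
Let $F$ have columns $\gamma_1w_X,\gamma_2w_Y,\gamma_3w_O$.

Write $[x]\coloneqq(x,x,1)$, so that $[0]=O$ and $[1]=I$.
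For each $i$ add a vector $[t_i]\in\langle O,I\rangle$.
It has the form $F(\gamma O+\gamma'I)$, with new free variables $(\gamma,\gamma')$ near $(1-t_i^0,t_i^0)$.
Define $t_i\coloneqq\gamma'/(\gamma+\gamma')$.
Each of these relations solves for its new vector, so the invariant holds.

\step{2}{Intersections.}
Suppose that $\langle\omega_1,\omega_2\rangle$ and $\langle\omega_3,\omega_4\rangle$ are distinct planes meeting in the line spanned by $\omega(t)$.
Add a vector $w$ named $\omega$, with the relations $w\in\langle w_1,w_2\rangle$ and $w\in\langle w_3,w_4\rangle$.
The first solves for $w$.
Modulo it and the earlier relations, and after absorbing units into the $\gamma_i$, the second is
\[
F(\gamma_1\omega_1+\gamma_2\omega_2-\gamma_3\omega_3-\gamma_4\omega_4)=0 .
\]
Since $F$ has an analytic left inverse, we may delete it without changing the ideal.
What remains is a linear system of rank $3$ in the four $\gamma_i$.
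It cuts out transversely a submanifold which submerses onto the previous $\cY$, and on which $w$ is a unit times $F\omega(t)$.
The invariant is preserved.

\step{3}{Arithmetic.}
From $[x]$, $[y]$ and $[x']$, five intersections produce $[xy+x']$:
\begin{align*}
(1,x,1)&\in\langle[x],X\rangle\cap\langle I,Y\rangle,\\
(1,x,0)&\in\langle(1,x,1),O\rangle\cap\langle X,Y\rangle,\\
(0,x',1)&\in\langle[x'],X\rangle\cap\langle O,Y\rangle,\\
(y,xy+x',1)&\in\langle(0,x',1),(1,x,0)\rangle\cap\langle[y],Y\rangle,\\
[xy+x']&\in\langle(y,xy+x',1),X\rangle\cap\langle O,I\rangle.
\end{align*}
In each line the two spans are distinct planes, for all real $x,y,x'$.
Write $p_i=p_i^+-p_i^-$, where $p_i^\pm$ have nonnegative integer coefficients.
By iteration we construct separate vectors $[p_i^+(t)]$ and $[p_i^-(t)]$.

Finally impose $[p_i^+]\in\langle[p_i^-],X\rangle$ for each $i$.
After deleting $F$ and absorbing units, this relation is $[p_i^+]=\gamma[p_i^-]+\gamma'X$, with new variables $\gamma,\gamma'$.
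Its entries generate the ideal $(\gamma-1,\gamma',p_i(t))$.
Let $u$ consist of these functions $\gamma-1,\gamma'$ and of local defining coordinates for $\cY$.
Extend $t$ analytically off $\cY$, and complete $(t,u)$ to a coordinate system.
\end{proof}

\subsection{Two hidden layers}

Consider the first two hidden layers of a fully connected network.
Their preactivations are
\[
\phi_j(x)=\langle w_j,x\rangle+b_j,\qquad\psi_q(x)=b'_q+\sum_jm_{qj}\,\sigma(\phi_j(x)).
\]

\begin{definition}
Fix base values of the parameters.
An input $\xi$ is a \emph{test point} if every first-layer neuron is on or off at $\xi$, and every second-layer neuron $q$ either is off at $\xi$ or has $\psi_q\equiv0$ near $\xi$.
In the latter case the pair $(q,\xi)$ is a \emph{test}.
\end{definition}

For a test $(q,\xi)$ and parameters near their base values, $\psi_q$ agrees near $\xi$ with the affine function
\[
P_{q,\xi}\coloneqq b'_q+\sum_{j\text{ on at }\xi}m_{qj}\phi_j .
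\]
Given a finite set $\Xi$ of test points, let $\cI_1$ be the ideal generated by all coefficients of these affine functions.
Let $\cI_2$ be the ideal generated by the entries of their gradients $\nabla P_{q,\xi}$.

\begin{proposition}\label{prop:encode}
Given $p$ and $t^0$, there are two hidden layers, base parameters with zero biases, and a finite set $\Xi\subset(c,\infty)^a$ of test points, with the following properties.
\begin{enumerate}
\item There are analytic coordinates $(t,u,z)$ on the parameters, equal to $(t^0,0,0)$ at the base point, such that $\cI_\kappa=(p(t),u)$ and $t$ depends only on the weights.
This remains true if further inputs are added with base weights zero.
\item At the base point, $\phi_1=x_1$, no other $\phi_j$ depends on $x_1$, and $m_{q1}=0$ for all $q$.
\item There is a set $J_*\ni1$ of first-layer neurons such that, at the base point, the vectors
\[
\sum_{j\in J_*,\ j\text{ on at }\xi}w_j\qquad(\xi\in\Xi)
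\]
are linearly independent.
\end{enumerate}
\end{proposition}

\begin{proof}
We first allow nonzero base biases, and remove them in Step 3.

\step{1}{A test point for the relations.}
Take three inputs.
For each vector of Lemma \ref{lem:staudt}, take a \emph{main} neuron $\phi_j=\langle w_j^0,x\rangle+b_j$.
Choose the $b_j>0$ so that the planes $\phi_j=0$ are distinct.
For each $j$ choose points $x_j^-$ and $x_j^+$, lying on none of the planes and separated only by the $j$-th, with $\phi_j(x_j^+)>0$.
Scale these points and the $b_j$ by a common large factor.
Then every main neuron is on at $0$, and is on or off at each $x_j^\pm$.

Take one second-layer neuron for each relation $q$.
Its base weights are $m^0_{qj}$ for $j\in C_q$, and zero otherwise.
Since $\sum_jm^0_{qj}w_j^0=0$, we can choose $b_q'$ so that $\psi_q\equiv0$ near the point $\xi_0\coloneqq0$.

\step{2}{Test points for the missing edges.}
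The network is fully connected, so we must also force $m_{qj}=0$ for each main neuron $j\notin C_q$.
For such a pair $(q,j)$, the function $\psi_q$ of Step 1 agrees with a single affine function $A$ near both $x_j^-$ and $x_j^+$.
Add two inputs $y,y'$ and three first-layer neurons $i,i',i''$, all belonging to this pair alone, with
\[
\phi_i=B(2y-1),\qquad\phi_{i'}=B(2y-1)-A,\qquad\phi_{i''}=B(2y'-1).
\]
Neuron $i$ has weight $-1$ to every second-layer neuron.
Neuron $i'$ has weight $1$ to $q$.
All other new base weights are zero.

Let $\xi^-$ be the point $x_j^-$ with $(y,y')=(1,0)$, and let $\xi^+$ be the point $x_j^+$ with $(y,y')=(1,1)$.
At these points the inputs belonging to other pairs are zero, and at $\xi_0$ all new inputs are zero.
For large $B$, the neurons $i,i'$ are on at $\xi^\pm$, the neuron $i''$ is on at $\xi^+$, and each of them is off at all the other chosen points.
Near $\xi^\pm$ we have $\psi_q\equiv0$, and all other second-layer neurons are off.
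Let $\Xi$ consist of $\xi_0$ and all the points $\xi^\pm$.

\step{3}{Removing the biases.}
Renumber the inputs and the first-layer neurons starting from $3$.
Add inputs $x_1,x_2$ and neurons $\phi_1=x_1$, $\phi_2=x_2$, and put $x_1=x_2=c+1$ at every test point.
Replace each first-layer bias $b$ by the weight $b/(c+1)$ from the input $x_2$.
Replace each second-layer bias in the same way by a weight from neuron $2$.
Each $P_{q,\xi}$ is now linear at the base point and vanishes on the hyperplane $x_2=c+1$, so it vanishes identically.
Thus the tests are the same as before.

Property (2) is clear.
For (3), let $J_*$ consist of neuron $1$ and all neurons of types $i$ and $i''$.
The vectors in question are $w_1$ and, for each pair, $w_1+w_i$ and $w_1+w_i+w_{i''}$.
They are independent because of the inputs $y,y'$.

\step{4}{We compute the ideal.}
For the pair $(q,j)$ of Step 2,
\[
P_{q,\xi^+}-P_{q,\xi^-}=m_{qj}\phi_j+m_{qi''}\phi_{i''}.
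\]
The vectors $w_j$ and $w_{i''}$ are independent.
So the gradient of this difference generates the ideal $(m_{qj},m_{qi''})$, which also contains its constant term.
Next, $P_{q,\xi^-}$ is the sum of $m_{qi'}\phi_{i'}$ and of terms that involve no neuron of type $i'$.
Since $m_{qi'}$ is a unit, the coefficients of $P_{q,\xi^-}$ can replace $(w_{i'},b_{i'})$ as coordinates.

It remains to treat the tests $(q,\xi_0)$.
The constant term of $P_{q,\xi_0}$ can replace $b_q'$ as a coordinate.
Modulo the generators $m_{qj}$ just found, its gradient is
\[
m_{q1}w_1+m_{q2}w_2+\sum_{j\in C_q}m_{qj}w_j .
\]
Write each main vector $w_j$ as a combination of $w_1$ and $w_2$ plus a vector $\bar w_j\in\{0\}^2\times\bR^{a-2}$.
This is an analytic change of coordinates.
The components of the gradient along $w_1$ and $w_2$ can replace $m_{q1}$ and $m_{q2}$ as coordinates.
The remaining component is $\sum_{j\in C_q}m_{qj}\bar w_j$.

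All these replacements are triangular, and none alters the variables $\bar w_j$ or the $m_{qj}$ with $j\in C_q$.
So $\cI_\kappa$ is generated by the ideal of Lemma \ref{lem:staudt} in those variables, with $n=a-2$, together with some of the other coordinates.
This proves (1).
Further inputs only increase $a$, and the same argument applies.

Finally, add a large multiple of $x_2$ to each of the input coordinates $x_3,x_4,\dots$.
This linear change of coordinates moves $\Xi$ into $(c,\infty)^a$ and preserves (1)--(3).
\end{proof}

\section{Enforcing the equations}\label{s:traps}

\subsection{A decomposition of the network function}

We next write the function of a network as a sum of two parts.
The first ranges freely over a linear space.
The second is controlled by the tests, and its size is detected by a linear functional that annihilates that space.

\begin{proposition}\label{prop:trap}
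Given $p$, $t^0$ and $\ell\ge4$, there are a network $\cN$ with $\ell-2$ hidden layers, parameters $\beta_0$, and a finite set $\Omega$, which satisfy the hypotheses of Theorem \ref{thm:cancel} and have the following property.
Modify $\Omega$ and the output bias as in that theorem.
Let $\cU$ be a union of sufficiently small disjoint balls in $\bR^r$, centered at the points of $\Omega\times\{0\}$.
Then there are
\begin{itemize}
\item a finite-dimensional space $\cH$ of locally affine functions on $\cU$, containing the constants;
\item a finite set $X\subset\cU$ to which $\cH$ restricts injectively;
\item a function $\rho\colon X\to\bR$ with $\sum_{x\in X}\rho(x)H(x)=0$ for all $H\in\cH$;
\item smooth functions $t,u$ and $H\in\cH$ of $(\beta,E)$ near $(\beta_0,E_0)$, with $(t,u)=(t^0,0)$ at that point;
\end{itemize}
such that $(t,u,H)$ is a submersion and the following holds.
Put
\[
Z(x)\coloneqq g_\beta(Ex)-H(x),\qquad\Delta\coloneqq|p(t)|^\kappa+|u|^\kappa .
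\]
On each ball of $\cU$, the supremum of $|Z|$ and the Lipschitz constant of $Z$ are $O(\Delta)$, and
\begin{align}\label{eq:detect}
\sum_{x\in X}\rho(x)Z(x)\asymp\Delta .
\end{align}
\end{proposition}

\begin{proof}
First let $\ell=4$.
We start from Proposition \ref{prop:encode} and add some neurons, followed by an output whose weights $o_q$ have base value $1$.
The added neurons will not contribute to any $P_{q,\xi}$.
So the functions $(t,u)$ of Proposition \ref{prop:encode} form a submersion, and $\Delta$ is comparable to the $\kappa$-th power of the norm of the generators of $\cI_\kappa$.

Consider the family through $(\beta_0,E_0)$ obtained by varying $E$ and the output bias, and by adding $\langle w_j,x'\rangle$ to each first-layer bias, where $x'\in\bR^a$.
Its functions are
\begin{align}\label{eq:family}
g_{\beta_0}(Ex+x')+\text{constant}.
\end{align}
Along this family the weights of $\cN$ are fixed and every $P_{q,\xi}$ stays zero, so $(t,u)$ is constant.
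To prove that $(t,u,H)$ is a submersion, it therefore suffices to show that $H$ is a submersion on this family.

\step{1}{Smooth rectifiers.}
Add a second-layer neuron, listed first, with bias zero, weight $1$ from each neuron of $J_*$, and weight zero from the others.
Put $\Omega\coloneqq\Xi$.
By Proposition \ref{prop:encode}(2), hypothesis (b) of Theorem \ref{thm:cancel} holds, and translating $\Omega$ by $\lambda e_1$ changes none of the $P_{q,\xi}$.
For large $\lambda$ the new neuron is on throughout $\Omega$.

Let $\cH$ consist of all functions that are affine on each ball of $\cU$.
On the ball with center $\hat\xi=(\xi,0)$, let $H$ be the first-order Taylor polynomial of $g_\beta(Ex)$ at $\hat\xi$.
The function $g_{\beta_0}$ is affine near each $\xi\in\Omega$, and its gradients at these points are independent by Proposition \ref{prop:encode}(3).
Hence $H$ is a submersion on the family \eqref{eq:family}.

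Only the tests contribute to $Z$.
On the ball about $\hat\xi$, Taylor's formula gives
\[
Z(x)=\sum_{q:\ (q,\xi)\text{ a test}}\Bigl(\tfrac12o_q\,\sigma''\bigl(P_{q,\xi}(E\hat\xi)\bigr)\,\langle E^T\nabla P_{q,\xi},x-\hat\xi\rangle^2+O(|\nabla P_{q,\xi}|^3)\Bigr).
\]
In the same way $|\nabla Z|=O(\sum_q|\nabla P_{q,\xi}|^2)$.
This proves the upper bounds.

Let $X$ consist of the points $\hat\xi$ and $\hat\xi\pm\eta e_i$, for $1\le i\le r$ and a fixed small $\eta>0$.
Put $\rho=-2r\sigma''(0)$ at each center, and $\rho=\sigma''(0)$ at the other points.
Then $\rho$ annihilates $\cH$, and
\[
\sum_{x\in X}\rho(x)Z(x)=\bigl(\eta^2\sigma''(0)^2+o(1)\bigr)\sum_{\text{tests}}|\nabla P_{q,\xi}|^2
\]
as $(\beta,E)\to(\beta_0,E_0)$.
This is \eqref{eq:detect}.

\step{2}{ReLU.}
For each test $(q,\xi)$, add two inputs $y,y'$ and two first-layer neurons $i,i'$, with $\phi_i=2y-1$ and $\phi_{i'}=2y'-1$.
Each has weight $1$ to $q$ and weight $-1$ to every other second-layer neuron.
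The new inputs are zero on $\Xi$, so the new neurons are off there.
Give the test three \emph{satellites}, obtained from $\xi$ by setting $(y,y')$ equal to $(1,0)$, $(0,1)$ and $(1,1)$.
At each satellite, $q$ is on and all other second-layer neurons are off.

Add one more input and neuron of the same kind, with weight $-1$ to the whole second layer.
Setting this input to $1$ in $\xi_0$ gives a point $\xi_\infty$ at which the whole second layer is off.
Let $\Omega$ consist of $\Xi$, the satellites, and $\xi_\infty$.

Write $b$ for the output bias.
For each test put $A(x)\coloneqq o_qm_{qi}\phi_i(Ex)$ and $A'(x)\coloneqq o_qm_{qi'}\phi_{i'}(Ex)$.
Then $g_\beta(Ex)=H(x)+Z(x)$, as follows.
\[
\begin{array}{l|l|l}
\text{ball about}&H&Z\\\hline
\xi\in\Xi&b&\sum_{q:\ (q,\xi)\text{ a test}}o_q\max(P_{q,\xi}(Ex),0)\\
\text{first satellite of }(q,\xi)&b+A&o_qP_{q,\xi}(Ex)\\
\text{second satellite of }(q,\xi)&b+A'&o_qP_{q,\xi}(Ex)\\
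\text{third satellite of }(q,\xi)&b+A+A'&o_qP_{q,\xi}(Ex)\\
\xi_\infty&b&0
\end{array}
\]
Let $\cH$ be the space described by the middle column, with $b$ an arbitrary number and with arbitrary affine functions $A,A'$ for each test.
The base weight vectors of the new neurons are independent, so $H$ is a submersion on the family \eqref{eq:family}.
The upper bounds on $Z$ can be read from the last column.

Let $X$ contain $r+1$ affinely independent points from each ball, and write $X_\xi$ for those near $\xi\in\Xi$.
Put $\rho=2$ on each $X_\xi$.
Let $\Sigma_\xi$ be the functional $F\mapsto\sum_{x\in X_\xi}F(x)$ on affine functions on $\bR^r$.
Any linear functional on affine functions is a combination of evaluations at $r+1$ affinely independent points.
So on the three satellite balls of $(q,\xi)$ we may choose $\rho$ to represent $-\Sigma_\xi$, $-\Sigma_\xi$ and $\Sigma_\xi$, respectively.
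Choose $\rho$ near $\xi_\infty$ so that $\sum_X\rho=0$.

Then $\rho$ annihilates $\cH$.
Since $2\max(P,0)-P=|P|$,
\[
\sum_{x\in X}\rho(x)Z(x)=\sum_{\text{tests }(q,\xi)}o_q\sum_{x\in X_\xi}|P_{q,\xi}(Ex)| .
\]
The set $E_0X_\xi$ affinely spans $\bR^a$.
So the right side is comparable to the norm of the coefficients of all the $P_{q,\xi}$, which gives \eqref{eq:detect}.

\step{3}{Greater depth.}
If $\ell>4$, turn the output into a hidden neuron, and follow it by a chain of $\ell-4$ single nodes joined by weights $1$.
The last node is the new output.
For ReLU, choose the biases so that the new hidden neurons are on throughout $\Omega$.
For smooth $\sigma$, take these biases to be zero; hypothesis (b) still holds, and the neurons are on for large $\lambda$.
The chain multiplies the old output by a number near $1$ and adds a constant.
Absorbing these into the $o_q$ and the output bias defines a submersion onto the parameters of the shorter network.
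All the conclusions pull back along it.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:cancel} to the network of Proposition \ref{prop:trap}, taking $\cU$ small enough that \eqref{eq:sub} holds on it.
The resulting architecture does not depend on $\eps_0$.
Put $\pi\coloneqq(s,h,H)$.
Then $(t,u,\pi)$ is a submersion at $\alpha_0$, and we complete it to coordinates $(t,u,\pi,z)$ with $z(\alpha_0)=0$.
Write $\pi_0=(0,0,H_0)$ for the value of $\pi$ at $\alpha_0$.
There $\Delta=0$, so $H_0=g_{\beta_0}\circ E_0$, which is not the zero function.

For a number $\theta>0$ to be chosen, let $D$ be the union of $D'$ and
\[
D''\coloneqq\Bigl\{\bigl(\iota x,\ \jmath(H_0(x)-\theta\rho(x),0)\bigr):x\in X\Bigr\}.
\]
A measure close to $D$ splits as $\mu'+\mu''$, with parts close to $D'$ and $D''$.
Let $\nu$ be the image of $\mu''$ under $(\iota^{-1},\jmath^{-1})$, and let $\chi$ be the square of the ratio of the similarity $\jmath$.
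By Theorem \ref{thm:cancel},
\[
L_{\mu,\eps}=\Phi_{\mu,\eps}(\pi)+W_\mu,
\]
where
\begin{align*}
\Phi_{\mu,\eps}(\pi)&\coloneqq N_{\mu',\eps}(s)+\chi\int\bigl|\bb(s)+H(x)(1,h)-y\bigr|^2\,d\nu,\\
W_\mu&\coloneqq\chi\int\Bigl(2\bigl\langle\bb(s)+H(x)(1,h)-y,\,(1,h)\bigr\rangle Z(x)+(1+|h|^2)Z(x)^2\Bigr)d\nu .
\end{align*}

\step{1}{For small $\theta$, the function $\Phi_{D,\eps_0}$ has a nondegenerate local minimum at $\pi_0$.}
At $\pi_0$ the residual at $x\in X$ is $(\theta\rho(x),0)$.
The derivative in $H$ vanishes because $\rho$ annihilates $\cH$.
The derivative in $h$ vanishes because the residuals are multiples of $e_1$.
The derivative in $s$ vanishes because $\sum_X\rho=0$ and $0$ is critical for $N_{D',\eps_0}$.
At $\theta=0$ the Hessian is
\[
\Hess N_{D',\eps_0}(\dot s,\dot s)+2\chi\sum_{x\in X}\bigl|D\bb(0)\dot s+(\dot H(x),H_0(x)\dot h)\bigr|^2 .
\]
If this is zero, then $\dot s=0$.
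Since $\cH$ restricts injectively to $X$ and $H_0\ne0$, it follows that $\dot H=0$ and $\dot h=0$.
So the Hessian is positive definite, and it remains so for small $\theta>0$.
Fix such a $\theta$.

\step{2}{We have $W_\mu\asymp\Delta$ on a fixed neighborhood of $\alpha_0$, for all sufficiently small $\delta$.}
On the part of $\nu$ that corresponds to $x\in X$, the inner product in $W_\mu$ is $\theta\rho(x)+O(\delta+|\pi-\pi_0|)$.
On the same part, $Z$ differs from $Z(x)$ by $O(\delta\Delta)$.
Since $Z=O(\Delta)$,
\[
W_\mu=2\chi\theta\sum_{x\in X}\rho(x)Z(x)+O\bigl((\delta+|\pi-\pi_0|+\Delta)\Delta\bigr).
\]
The claim follows from \eqref{eq:detect}.

\step{3}{We prove the theorem.}
As $\delta\to0$, the function $\Phi_{\mu,\eps}$ tends to $\Phi_{D,\eps_0}$ in $C^2$ near $\pi_0$.
By Step 1 it has a nondegenerate local minimum $\pi_*$, which tends to $\pi_0$.
Let $\alpha_*$ be the point with coordinates $(t^0,0,\pi_*,0)$, and put $v\coloneqq\pi-\pi_*$.
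For small $\delta$, the point $\alpha_*$ lies in the neighborhood of Step 2.
Near it we have $\Phi_{\mu,\eps}(\pi)-\Phi_{\mu,\eps}(\pi_*)\asymp|v|^2$ and $W_\mu\asymp\Delta$.
Adding these gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:generic}]
Take $p=t_1t_2$ and $t^0=0$.
Then $\cZ$ is the product of two crossing lines and a ball, which is not a manifold.
Near a local minimum of a Morse--Bott function, the minimizers form a manifold.

For (1), let $J$ be any positive integer, apply Theorem \ref{thm:main} with $\eps_0=\eps/J$, and repeat each point of $D$ exactly $J$ times.
Every nearby data set has the form $J\mu$ with $\mu$ $\delta$-close to $D$, and $L_{J\mu,\eps}=JL_{\mu,\eps_0}$.

For (2), take $D$ and $\delta$ for $\eps_0=1$, and let $n_0$ be the number of points of $D$.
Use the decay rate $1/n_0$ and the equal mixture of smooth densities supported in the $\delta$-balls about these points.
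Then $n_0$ times this distribution is $\delta$-close to $D$.
By the law of large numbers, applied to the number of samples drawn from each component, the same holds for $n_0$ times the empirical distribution with probability tending to $1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:flat}]
Take $p=t^N$ and $t^0=0$, and compute $t^N$ by $j$ squarings.
Lemma \ref{lem:staudt} then uses $O(j)$ vectors and relations.
Propositions \ref{prop:encode} and \ref{prop:trap} use $O(j^2)$ inputs and neurons, so $r=O(j^2)$.
Part (1) follows by restricting \eqref{eq:main} to the $t$-axis.

For (2), put $F\coloneqq L_\eps-L_\eps(\alpha_*)$.
By \eqref{eq:main}, the Hessian of $F$ in $(u,v)$ is positive definite.
The Morse lemma with parameters replaces $(u,v)$ by coordinates $y$ in which $F=|y|^2+F_0(t,z)$.
Here $F_0$ is the minimum of $F$ over $(u,v)$, so $F_0\asymp t^{2N}$.
By Taylor's formula, $F_0$ is $t^{2N}$ times a positive smooth function.
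After rescaling $t$ we have $F=t^{2N}+|y|^2$.

In these coordinates the Euclidean metric is a smooth Riemannian metric.
So gradient flow satisfies
\[
\frac{d|y|}{d\tau}\le-\frac{|y|}{C}+C|t|^{2N-1}\quad(y\ne0),\qquad\Bigl|\frac{dt}{d\tau}\Bigr|\le C\bigl(|y|+|t|^{2N-1}\bigr).
\]
Consider the open region $|y|<2C^2|t|^{2N-1}$.
Inside it, $t$ cannot reach $0$ in finite time.
On its boundary, the derivative of $|y|-2C^2|t|^{2N-1}$ is at most $(-C+O(t^{2N-2}))|t|^{2N-1}$, which is negative for small $t\ne0$.
So a trajectory stays in the region as long as it stays near $\alpha_*$.

In the region, $F\asymp t^{2N}$ and $|\nabla F|\asymp F^{1-1/(2N)}$.
Since $dF/d\tau=-|\nabla F|^2$, the speed of the trajectory is comparable to $-d(F^{1/(2N)})/d\tau$.
A trajectory that starts in the region close enough to $\alpha_*$ therefore has small total length, stays near $\alpha_*$, and converges.
Finally, $-dF/d\tau\asymp F^{2-1/N}$ gives $F\asymp\tau^{-N/(N-1)}$.
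Hence $\dist(\alpha(\tau),\cZ)\asymp|t|\asymp\tau^{-1/(2N-2)}$.
\end{proof}

\section{Conclusion}

For deep networks of rectifiers, weight decay does not lead to a short list of local models for the loss, even when the data are generic and plentiful.
Every algebraic singularity defined over the integers occurs at a local minimum, stably under perturbation of the data.

The stability argument uses only the $G$-invariance of the perturbed penalty.
So Theorem \ref{thm:main} remains true when each weight matrix and each bias vector has its own decay rate near $\eps_0$.
For smooth rectifiers this contrasts with \cite[Theorem 4.1]{BCL}: one generic rate per parameter removes every degeneracy, while one rate per layer can leave any algebraic singularity in place.

Our result has limits, and each suggests a question.
The minima are local, and we do not claim that they are global.
The construction needs four hidden layers, and its input and output dimensions grow with the polynomial system.
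It also uses that the activation equals ReLU outside a bounded interval, so it does not address the conjecture of \cite{BCL} for analytic activations.

\end{document}
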